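# How Much Misspecification Can Submodular Minimization Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a submodular function on $n$ elements can be evaluated only up to an adversarial error $\varepsilon$. Known algorithms then find an $O(n\varepsilon)$-optimal set, the same guarantee as for a general convex function. Known lower bounds come from linear functions and are of order about $\sqrt n\,\varepsilon$. We show that the correct exponent is $2/3$. We give a polynomial-time algorithm with error $O(n^{2/3}\varepsilon)$. More generally, for every budget $Q$ between a fixed polynomial and $2^n$, it reaches error $O(\varepsilon(n/\log Q)^{2/3})$ with $Q$ queries. We prove a lower bound that matches this up to a constant factor. For functions of range $M$, we further show that the minimax error is $\Theta(\min\{M,\ (M\varepsilon^2n/\log Q)^{1/3},\ \varepsilon(n/\log Q)^{2/3}\})$.

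## 1 Introduction

Submodular function minimization is a basic step in MAP inference, structured sparse estimation and clustering (Bach, 2013). In these applications the objective is often estimated from data, computed by an inexact subroutine, or only close to submodular. Repeating an evaluation does not remove such errors. The natural model is uniform misspecification: the algorithm queries a function $F$ that is within $\varepsilon$ of an unknown submodular function $f$ on every set.

Blais et al. (2018) showed that approximate minimization remains possible in this model. El Halabi and Jegelka (2020) obtained error $O(n\varepsilon)$, which to our knowledge is the best guarantee available. The only lower bounds we know of come from linear objectives, and their order is about $\sqrt n\,\varepsilon$ (Singer and Vondrák, 2015; Chierichetti et al., 2015).

Each end of this gap is the right answer for a neighboring class. Up to logarithms, polynomial-query algorithms amplify the misspecification by $\sqrt n$ for linear functions (Lattimore et al., 2020), and by $n$ for convex functions (Belloni et al., 2015; Risteski and Li, 2016). Submodular functions contain the linear set functions and have convex extensions, so either answer is plausible. We show that neither is correct.

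**Contribution.**

- We give a polynomial-time algorithm with error $O(n^{2/3}\varepsilon)$. With an extra factor $e^{O(L)}$ in queries and time, its error drops to $O(\varepsilon(n/L)^{2/3})$ (Theorem 1).
- We prove that every algorithm making $Q$ queries, with $n\le Q\le 2^n$, has error $\Omega(\varepsilon(n/\log Q)^{2/3})$ on some instance (Theorem 2). In particular, error $n^{2/3-\delta}\varepsilon$ requires $\exp(\Omega(n^{3\delta/2}))$ queries for fixed $0<\delta<2/3$.
- We determine how much a small range helps (Theorem 3 and Corollary 1). For functions with values in $[0,1]$, the largest misspecification that permits a small error $\Delta$ with polynomially many queries is $\widetilde\Theta(\max\{\Delta^{3/2}/\sqrt n,\ \Delta/n^{2/3}\})$.

Together these results give the minimax error up to universal constants, jointly in the number of elements, the misspecification, the range and the query budget.

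## 2 Related work

We review the closest results and the origins of the techniques that we use.

**Submodular optimization with inexact oracles.** Blais et al. (2018) analyze a cutting-plane method with an inexact oracle, and El Halabi and Jegelka (2020) analyze a projected subgradient method. Both work with subgradients in which every coordinate may be wrong by order $\varepsilon$. Ito (2019) studies unbiased noise, which averaging removes. For maximization, Horel and Singer (2016) and Hassidim and Singer (2017) prove lower bounds under adversarial errors.

**Misspecified linear and convex optimization.** Du et al. (2020) and Lattimore et al. (2020) obtain lower bounds for linear models by planting a direction whose effect on a typical query is below $\varepsilon$. Singer and Vondrák (2015) and Horel and Singer (2016) use the same hiding principle, and so do we. Our lower bound needs a new family of functions in which to hide the direction.

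For convex functions, Belloni et al. (2015) obtain error $O(n\varepsilon)$ by sampling a nearly log-concave Gibbs distribution. This follows work on sampling by Applegate and Kannan (1991) and on annealing by Kalai and Vempala (2006). Risteski and Li (2016) show that the factor $n$ is necessary up to logarithms. Our algorithm runs at a temperature lower by a factor $n^{1/3}$, and its analysis does not require the outer chain to mix. The use of relative entropy to analyze a chain before it mixes appears in Liu et al. (2024).

**Hidden sets in submodular lower bounds.** Svitkina and Fleischer (2011) hide a random set to prove lower bounds for constrained minimization. Chakrabarty, Chen and Khanna (2021) hide a partition into about $n^{1/3}$ parts to bound the number of parallel rounds of unconstrained minimization. Both results concern exact oracles. Our instance also has about $n^{1/3}$ layers, but the layers are public and the hidden set runs across them.

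## 3 Preliminary

Let $V=[n]$ with $n\ge2$. Logarithms are natural, and the constants in $O,\Omega,\Theta$ are universal. For a vector $w$, write $w(X)=\sum_{i\in X}w_i$. Running times count real arithmetic operations and draws of uniform random variables.

A function $f:2^V\to\mathbb R$ is submodular if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. An *instance* consists of a submodular $f$ and an arbitrary $F:2^V\to\mathbb R$ such that

$$|F(S)-f(S)|\le\varepsilon\quad\text{for all }S,\qquad \max f-\min f\le M.$$

An algorithm knows $n,\varepsilon,M$, queries $F$ adaptively, and outputs a set $\hat S$. Its error is $f(\hat S)-f^*$, where $f^*=f(S^*)=\min f$. Let $\mathrm{Err}(n,Q,\varepsilon,M)$ be the infimum of the worst-case expected error over randomized algorithms with at most $Q$ queries.

For $y\in[0,1]^n$, let $S_t(y)=\{i:y_i>t\}$. The Lovász extension of a set function $h$ is

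$$\hat h(y)=\int_0^1h(S_t(y))\,dt.$$

Thus $\hat h(1_S)=h(S)$ and $|\hat F-\hat f|\le\varepsilon$. The *greedy vector* $\nabla\hat h(y)$ lists the increments of $h$ when elements are added in decreasing order of $y_i$, with ties broken by index. It is the gradient of $\hat h$ wherever the coordinates are distinct.

We use the following classical facts (Edmonds, 1970; Lovász, 1983). If $h$ is submodular, then $\hat h$ is convex and $v=\nabla\hat h(y)$ is a subgradient at $y$. Moreover, $v$ is a *base*: $v(X)\le h(X)-h(\emptyset)$ for all $X$, with equality for the whole ground set.

To *round* a list of points, we query all their level sets and return the set $\hat S$ with the smallest value of $F$. Since $\hat F(y)$ is an average of these values, every listed point $y$ satisfies

$$f(\hat S)\le\hat f(y)+2\varepsilon.\tag{1}$$

## 4 Main Results

Section 4.1 gives the algorithm, and Section 4.2 proves that its error is optimal.

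### 4.1 An Algorithm that Breaks the $n\varepsilon$ Error Barrier

A sample from the density proportional to $e^{-\hat F/T}$ has error $O(nT+\varepsilon)$, but general samplers are efficient only when $T$ is about $\varepsilon$ or larger. We get past this limit by cutting the range of each coordinate into bands of width $1/K$. Once every coordinate is confined to a band, the density factorizes over the bands, and each factor sees an error of only $\varepsilon/K$. We can therefore resample within bands at temperature $\varepsilon/K$. A fresh random shift of the bands in each round lets the point travel.

We need two lemmas based on standard techniques, proved in Appendices A and B. The first reduces the range.

**Lemma 1.** *In time $\mathrm{poly}(n,\log(3+M/\varepsilon))$, one can construct an instance $(f',F')$ on $V$ with misspecification $\varepsilon$, range $O(n^5\varepsilon)$, and $\min f'=f^*$. A query to $F'$ costs one query to $F$ and polynomial time. From any $S$, one can compute in polynomial time a set whose $f$-value is at most $f'(S)$.*

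**Lemma 2.** *Let $W,W_0:[0,1]^m\to\mathbb R$ be $\Lambda$-Lipschitz in $\ell_\infty$, with $\Lambda\ge1$. Suppose that $W_0$ is convex and $|W-W_0|\le L$. In time $e^{2L}\mathrm{poly}(m,\Lambda)$, using only evaluations of $W$, one can draw a point whose density is everywhere at most $e$ times the density proportional to $e^{-W}$.*

Fix $L\in[1,n]$ and set

$$K=(n/L)^{1/3},\qquad T=\frac{\varepsilon}{KL}.$$

Here $K$ need not be an integer. For an offset $u$, the points of $u+K^{-1}\mathbb Z$ cut $[0,1]$ into at most $K+2\le3K$ intervals, called *bands*. A *cell* is a product of $n$ bands. We ignore cell boundaries, which have measure zero.

Fix a cell and a band $I$. Let $V_I$ be the coordinates that the cell places in $I$, and let $C_I$ be those that it places in higher bands. For $t\in I$ we have $S_t(y)=C_I\cup\{i\in V_I:y_i>t\}$. Hence, on the cell,

$$\frac{\hat F(y)}T=\sum_I\frac{|I|}T\,\hat F_I(y^I),\qquad F_I(X)=F(C_I\cup X),\tag{2}$$

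where $y^I\in[0,1]^{V_I}$ is obtained by rescaling $I$ to $[0,1]$.

Replacing $F$ by $f$ makes each summand convex and changes it by at most $|I|\varepsilon/T\le L$. Both versions are Lipschitz with $\Lambda=nL(M/\varepsilon+2)$. So Lemma 2 applies to every summand.

> **Algorithm 1: Band Resampling**
>
> **Input:** oracle $F$ and parameters $\varepsilon,M,L$.
>
> 1. Replace the instance by the one from Lemma 1, and update $M$.
> 2. Set $J=\lceil M/\varepsilon\rceil+2$, and draw $y^0$ uniformly from $[0,1]^n$.
> 3. For $s=0,\dots,J-1$:
>    - Draw $u$ uniformly from $[0,1/K)$, and find the cell of $y^s$.
>    - Draw $y^{s+1}$ in that cell by applying Lemma 2 independently to the summands of (2).
>
> **Output:** the rounding of $y^0,\dots,y^{J-1}$, mapped back to the original instance.

To show progress, we compare a round with a move toward $1_{S^*}$. An ordinary convex combination leaves the cell, so we slow the move to zero at the band boundaries. The Lovász extension treats each level separately, and so after averaging over $u$ the slowed move is as good as a convex combination.

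**Lemma 3.** *There are smooth injective maps $\Phi_u:[0,1]^n\to[0,1]^n$, each sending every cell of offset $u$ into itself, such that for every $y$,*

$$\mathbb E_u\,\hat f(\Phi_u(y))\le\hat f(y)-\frac{\hat f(y)-f^*}{10K^2},\tag{3}$$

$$\mathbb E_u\big[-\log\det D\Phi_u(y)\big]\le\frac n{K^2}.\tag{4}$$

*Proof.* Let $x^*=1_{S^*}$, $\eta=1/(4K^2)$ and $\lambda(\omega)=\eta\sin^2(\pi K\omega)$. The function $\lambda$ has period $1/K$, and $|\lambda'|\le\pi/(4K)<1$. For $x\in\{0,1\}$ and $t\in[0,1]$, define

$$\psi_{u,x}(t)=t+\lambda(t-u)(t-x).$$

Its derivative $1+\lambda(t-u)+\lambda'(t-u)(t-x)$ is positive. Also $\psi_{u,x}(0)\le0$ and $\psi_{u,x}(1)\ge1$, and $\psi_{u,x}$ fixes the points of $u+K^{-1}\mathbb Z$ in $[0,1]$. Its inverse is therefore defined on $[0,1]$ and maps every band into itself. Set

$$\Phi_u(y)_i=\psi_{u,x_i^*}^{-1}(y_i).$$

*Proof of (3).* For $\ell\ge0$, let $y^{[\ell]}=(y+\ell x^*)/(1+\ell)$. We have $\Phi_u(y)_i>t$ exactly when $y_i>\psi_{u,x_i^*}(t)$. Rearranging gives

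$$S_t(\Phi_u(y))=S_t\big(y^{[\lambda(t-u)]}\big).$$

For each fixed $t$, the phase $\omega=t-u$ is uniform modulo $1/K$. Fubini's theorem and convexity give

$$\mathbb E_u\hat f(\Phi_u(y))=\mathbb E_\omega\hat f\big(y^{[\lambda(\omega)]}\big)\le\hat f(y)-\mathbb E_\omega\Big[\frac{\lambda}{1+\lambda}\Big]\big(\hat f(y)-f^*\big).$$

Since $\mathbb E\lambda=\eta/2$ and $\lambda\le1/4$, the last expectation is at least $2\eta/5=1/(10K^2)$.

*Proof of (4).* The Jacobian is diagonal. Fix a coordinate $i$, put $x=x_i^*$, and define the periodic function

$$\tau(\omega)=\frac{y_i+\lambda(\omega)x}{1+\lambda(\omega)}\in[0,1].$$

Then $\tau'=\lambda'\cdot(x-\tau)/(1+\lambda)$, so $|\tau'|\le\pi/(4K)<1$. Hence $\omega\mapsto u=\tau(\omega)-\omega$ is a diffeomorphism of the circle $\mathbb R/K^{-1}\mathbb Z$, with $|du/d\omega|=1-\tau'$. For this value of $u$,

$$\psi_{u,x}(\tau(\omega))=y_i,\qquad\psi_{u,x}'(\tau(\omega))=(1+\lambda(\omega))(1-\tau'(\omega)).$$

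Change variables, and use $\log(1+v)\le v$ and $\mathbb E_\omega\tau'=0$:

$$\begin{aligned}
\mathbb E_u\log\psi'_{u,x}\big(\psi_{u,x}^{-1}(y_i)\big)
&=\mathbb E_\omega\big[(1-\tau')\big(\log(1+\lambda)+\log(1-\tau')\big)\big]\\
&\le\mathbb E_\omega[(1-\tau')(\eta-\tau')]=\eta+\mathbb E_\omega(\tau')^2\\
&\le\Big(\frac14+\frac{\pi^2}{16}\Big)\frac1{K^2}\le\frac1{K^2}.
\end{aligned}$$

Summing over the coordinates proves (4). ∎

**Theorem 1.** *For every $L\in[1,n]$, Algorithm 1 uses $e^{2L}\,\mathrm{poly}(n,\log(3+M/\varepsilon))$ queries and time, and its output satisfies*

$$\mathbb Ef(\hat S)-f^*\le72\,\varepsilon\,(n/L)^{2/3}.$$

*Proof.* We begin with the error. By Lemma 1 it suffices to analyze the reduced instance, which we again call $(f,F)$. For a density $\nu$ on $[0,1]^n$, define the free energy

$$\mathcal E(\nu)=\int\hat F\,\nu+T\int\nu\log\nu.$$

This functional is convex. It is at least $\min F$, because $\int\nu\log\nu\ge0$ on a domain of volume one.

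Let $\nu_s$ be the density of $y^s$, and let $\nu_s^u$ be the density of $y^{s+1}$ given the new offset $u$. Fix $u$. For a cell $C$, put $Z_C=\int_Ce^{-\hat F/T}$, and let $\mu_C=e^{-\hat F/T}/Z_C$ on $C$. If a density $\nu$ has cell masses $w_C$ and conditional densities $\nu_C$, then

$$\mathcal E(\nu)=T\sum_Cw_C\Big(\log\frac{w_C}{Z_C}+\mathrm{KL}(\nu_C\,\|\,\mu_C)\Big).\tag{5}$$

Let $\tilde\nu^u_s$ be the density of $\Phi_u(y^s)$. Both $\nu_s^u$ and $\tilde\nu_s^u$ have the same cell masses as $\nu_s$. For $\nu_s^u$, each KL term is at most $3K$, since Lemma 2 contributes at most one per band. For $\tilde\nu_s^u$, each KL term is nonnegative. Thus (5) gives

$$\mathcal E(\nu_s^u)\le\mathcal E(\tilde\nu_s^u)+3KT\le\mathcal E(\tilde\nu_s^u)+3\varepsilon.$$

The change-of-variables formula and $|\hat F-\hat f|\le\varepsilon$ give

$$\mathcal E(\tilde\nu_s^u)-\mathcal E(\nu_s)\le\mathbb E_{y\sim\nu_s}\big[\hat f(\Phi_u(y))-\hat f(y)-T\log\det D\Phi_u(y)\big]+2\varepsilon.$$

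Now average over $u$. Convexity gives $\mathcal E(\nu_{s+1})\le\mathbb E_u\mathcal E(\nu_s^u)$. Lemma 3 and the identity $Tn/K^2=\varepsilon$ then yield

$$\mathcal E(\nu_{s+1})\le\mathcal E(\nu_s)-\frac{\mathbb E\hat f(y^s)-f^*}{10K^2}+6\varepsilon.\tag{6}$$

Since $\mathcal E(\nu_0)\le\max F$, all these free energies are finite, and $\mathcal E(\nu_0)-\mathcal E(\nu_J)\le M+2\varepsilon\le J\varepsilon$. Summing (6),

$$\frac1J\sum_{s=0}^{J-1}\big(\mathbb E\hat f(y^s)-f^*\big)\le70K^2\varepsilon.$$

By (1), rounding adds at most $2\varepsilon\le2K^2\varepsilon$.

It remains to count queries and time. After the first step, $M/\varepsilon=O(n^5)$. So $J$, $\Lambda$ and the number of bands are polynomial in $n$, and Lemmas 1 and 2 give the stated cost. ∎

Taking $L=1$ gives error $O(n^{2/3}\varepsilon)$ in polynomial time. To obtain the same order with probability $1-\delta$, run the algorithm $O(\log(1/\delta))$ times and keep the output with the smallest value of $F$.

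### 4.2 Lower bound

The hard instance resembles a cut problem on two parallel pipes, one formed by a hidden set $H$ and the other by its complement. Along the pipes, the capacity of the first falls from $0.9$ to $0.1$, and that of the second rises from $0.1$ to $0.9$. Cutting both at the same place costs the same everywhere. Cutting each at its narrow end is cheaper, but this requires knowledge of $H$. We arrange that a query uncorrelated with $H$ sees almost nothing of the change in capacity.

In this section, $K\ge20$ and $m$ are integers with $Km\le n$. Fix disjoint layers $V_1,\dots,V_K$ of size $m$, and write $S_j=S\cap V_j$. The remaining elements have no effect on the function. Set

$$d=\frac{0.8}K,\qquad p_j=0.9-jd\quad(0\le j\le K),\qquad\gamma=\frac m{25K}.$$

The random set $H$ contains each element of $V_j$ independently with probability $p_j$.

Let $\mathcal D$ be the set of pairs $(a,b)$ of nonincreasing real sequences, indexed by $0,\dots,K+1$, such that

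$$a_0=b_0=1,\qquad a_{K+1}=b_{K+1}=0,\qquad a_j\ge b_j\ \text{ for all }j.$$

Define $f_H(S)=\min_{(a,b)\in\mathcal D}\Psi_H(S,a,b)$, where

$$\begin{aligned}
\Psi_H(S,a,b)={}&\sum_{j=1}^K\Big[(1-2a_j)|S_j\cap H|+(1-2b_j)|S_j\setminus H|\Big]\\
&+\sum_{j=1}^K\Big[mp_ja_j^2+m(1-p_j)b_j^2+\gamma(a_j-b_j)\Big]\\
&+m\sum_{j=0}^K\Big[p_j(a_j-a_{j+1})^2+(1-p_j)(b_j-b_{j+1})^2\Big].
\end{aligned}$$

Let $\Psi_0$ be the same expression with $|S_j\cap H|$ and $|S_j\setminus H|$ replaced by their means $p_j|S_j|$ and $(1-p_j)|S_j|$. The function $g(S)=\min_{\mathcal D}\Psi_0(S,\cdot,\cdot)$ does not depend on $H$.

Put $\xi_j(S)=|S_j\cap H|-p_j|S_j|$. Call $S$ *$r$-balanced* if $|\xi_j(S)|\le r$ for all $j$.

**Lemma 4.** *The functions $f_H$ and $g$ are submodular and have range at most $3Km$. If $r\le\gamma/4$, then:*

1. *Every $r$-balanced $S$ satisfies $|f_H(S)-g(S)|\le800r/K$.*
2. *Every $r$-balanced $S$ satisfies $f_H(S)\ge0.31m$.*
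3. *If $V$ is $r$-balanced, then $f_H(H)\le0.25m$.*

*Proof.* As a function of the coordinates of $(1_S,a,b)$, $\Psi_H$ is a sum of univariate terms and of products of two variables with nonpositive coefficients. It is therefore submodular with respect to coordinatewise maximum and minimum. The set $\mathcal D$ is closed under these operations. If $(a,b)$ and $(a',b')$ are optimal for $S$ and $S'$, then

$$\begin{aligned}
f_H(S)+f_H(S')&\ge\Psi_H(S\cup S',a\vee a',b\vee b')+\Psi_H(S\cap S',a\wedge a',b\wedge b')\\
&\ge f_H(S\cup S')+f_H(S\cap S').
\end{aligned}$$

This is the partial minimization argument of Topkis (1978). We have $\Psi_H\ge-Km$, and the choice $a_j=b_j=0$ for $j\ge1$ gives $f_H\le Km+m$. This bounds the range. The same arguments apply to $g$.

For $(a,b)\in\mathcal D$, put $z=a-b\ge0$. Let $c_j=p_ja_j+(1-p_j)b_j$ for $j\le K$, let $c_{K+1}=0$, and let $\delta_j=c_j-c_{j+1}$. Direct expansion gives

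$$\Psi_H(S,a,b)=\Psi_0(S,a,b)-2\sum_{j=1}^Kz_j\xi_j(S),\tag{7}$$

$$p_ja_j^2+(1-p_j)b_j^2=c_j^2+p_j(1-p_j)z_j^2,\tag{8}$$

$$p_j(a_j-a_{j+1})+(1-p_j)(b_j-b_{j+1})=\delta_j-dz_{j+1}.\tag{9}$$

The left side of (9) is nonnegative, so $\delta_j\ge0$ and $(c,c)\in\mathcal D$. Since $\sum_j\delta_j=1$, we also have $\sum_j\delta_j^2\le1$.

Compare $\Psi_0(S,a,b)$ with $\Psi_0(S,c,c)$. Their first sums agree. For the second sums, use (8) and $p_j(1-p_j)\ge0.09$. For the third, Jensen's inequality and (9) bound the $j$th bracket of $\Psi_0(S,a,b)$ below by $\delta_j^2-2d\delta_jz_{j+1}$. Completing the square,

$$\begin{aligned}
\Psi_0(S,a,b)-\Psi_0(S,c,c)
&\ge\gamma\|z\|_1+m\sum_{j=1}^K\big(0.09z_j^2-2d\delta_{j-1}z_j\big)\\
&\ge\gamma\|z\|_1-\frac{md^2}{0.09}\ \ge\ \gamma\|z\|_1-\frac{8m}{K^2}.
\end{aligned}$$

Suppose that $S$ is $r$-balanced. By (7) and $2r\le\gamma/2$, both $\Psi=\Psi_0$ and $\Psi=\Psi_H$ satisfy

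$$\Psi(S,a,b)\ge\Psi_0(S,c,c)+\frac\gamma2\|z\|_1-\frac{8m}{K^2}.\tag{10}$$

*Part 1.* Both functions equal $\Psi_0(S,c,c)$ at the feasible point $(c,c)$. By (10), a minimizer of either one has

$$\|z\|_1\le\frac{16m}{\gamma K^2}=\frac{400}K.$$

Evaluating each function at the minimizer of the other and using (7) gives $|f_H(S)-g(S)|\le800r/K$.

*Part 2.* The expression $(1-2c_j)|S_j|+mc_j^2$ is affine in $|S_j|\in[0,m]$, so it is at least $m\min\{c_j,1-c_j\}^2$. Choose $j\in\{0,\dots,K\}$ with $c_j\ge1/2>c_{j+1}$. Then

$$\Psi_0(S,c,c)\ge m\big[(1-c_j)^2+\delta_j^2+c_{j+1}^2\big]\ge\frac m3,$$

because the three numbers being squared sum to one. This includes $j=0$ and $j=K$, where the boundary term vanishes. By (10) and $K\ge20$, we get $f_H(S)\ge m/3-m/50\ge0.31m$.

*Part 3.* Take $a_j=1$ and $b_j=0$ for $1\le j\le K$. Then

$$f_H(H)\le\sum_{j=1}^K\big(\gamma-\xi_j(V)\big)+m(p_K+1-p_0)\le\tfrac54K\gamma+0.2m=0.25m.\qquad∎$$

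**Theorem 2.** *There is a universal $c_0>0$ such that, for all $\varepsilon,M>0$ and $n\le Q\le2^n$,*

$$\mathrm{Err}(n,Q,\varepsilon,M)\ge c_0\min\Big\{M,\ \Big(\frac{M\varepsilon^2n}{\log Q}\Big)^{1/3},\ \varepsilon\Big(\frac n{\log Q}\Big)^{2/3}\Big\}.$$

*Proof.* Let $L=\log Q$ and $K_{\max}=\big(n/(2\cdot10^4L)\big)^{1/3}$.

If $K_{\max}<20$, then $n/L$ is bounded, and it suffices to prove a bound of $\Omega(\min\{M,\varepsilon\})$. Take $F\equiv0$ and $f(S)=\pm\min\{M,\varepsilon\}\mathbf 1\{1\in S\}$ with a random sign. Every algorithm has expected error $\min\{M,\varepsilon\}/2$.

Otherwise, take any integer $K\in[20,K_{\max}]$, and set $m=\lfloor n/K\rfloor$ and $r=\sqrt{mL}$. Then $m\ge n/(2K)\ge10^4K^2L$, so $r\le\gamma/4$. Let

$$\theta=\min\Big\{\frac{\varepsilon K}{800r},\ \frac M{3Km}\Big\}.$$

The objective is $\theta f_H$. The oracle answers $\theta g(S)$ if $S$ is $r$-balanced, and $\theta f_H(S)$ otherwise. By Lemma 4, this is a valid instance for every $H$.

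Fix the random seed of the algorithm, and run it against the oracle $\theta g$. Its queries, its output and the set $V$ form a list of at most $Q+2$ sets, which does not depend on $H$. By Hoeffding's inequality, a fixed set is unbalanced with probability at most $2Ke^{-2r^2/m}=2K/Q^2$. So the whole list is balanced except with probability at most

$$\frac{2K(Q+2)}{Q^2}\le\frac{4K}n\le\frac4m\le0.1.$$

When the list is balanced, the run against the true oracle is identical to the run against $\theta g$. Parts 2 and 3 of Lemma 4 then show that its error is at least $0.06\,\theta m$. Averaging over the seed and $H$ gives

$$\mathrm{Err}(n,Q,\varepsilon,M)=\Omega(\theta m)=\Omega\Big(\min\Big\{\varepsilon\sqrt{nK/L},\ M/K\Big\}\Big).$$

The two terms are equal at $\kappa=(M/\varepsilon)^{2/3}(L/n)^{1/3}$. There are three cases.

- If $\kappa<20$, the choice $K=20$ gives $\Omega(M)$.
- If $20\le\kappa\le K_{\max}$, the choice $K=\lfloor\kappa\rfloor$ gives $\Omega((M\varepsilon^2n/L)^{1/3})$.
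- If $\kappa>K_{\max}$, the choice $K=\lfloor K_{\max}\rfloor$ gives $\Omega(\varepsilon(n/L)^{2/3})$. ∎

**Remark.** The third term is the minimum as soon as $M\ge\varepsilon n/\log Q$. Thus Theorem 1 is already optimal on instances of range $O(n\varepsilon)$. The next section treats smaller ranges.

## 5 Improvement for Functions of Small Range

When $M$ is small, rounding a point to a grid of width $1/K$ costs only $O(M/K)$. At a grid point the coordinates form $K$ groups of ties, and a subgradient can be assembled from an arbitrary base of each group. This freedom lets us choose bases that are insensitive to the misspecification.

For a submodular $h$ on a ground set $U$, call $w\in\mathbb R^U$ a *$\beta$-base* if

$$w(X)\le h(X)-h(\emptyset)+\beta\ \text{ for all }X\subseteq U,\qquad w(U)\ge h(U)-h(\emptyset)-\beta.$$

**Lemma 5.** *Let $h$ be submodular on $m\ge1$ elements with range at most $M$, given through an oracle with error $\varepsilon$. For $L\ge1$, one can find a $16\varepsilon\max\{1,\sqrt{m/L}\}$-base with probability at least $1-\delta$, using $e^{\pi^2L}\mathrm{poly}(m,1+M/\varepsilon,\log(1/\delta))$ queries. For $L=1$, the running time is also polynomial in these parameters.*

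The proof is in Appendix C. Suppose that $\varepsilon\sqrt{n/L}\le M\le\varepsilon n/L$, and set

$$\kappa=(M/\varepsilon)^{2/3}(L/n)^{1/3},\quad K=\lceil\kappa\rceil,\quad\beta=16\varepsilon\big(K+\sqrt{nK/L}\big),\quad G=2M+3\beta,\quad J=nK^2.$$

> **Algorithm 2: Descent with Approximate Bases**
>
> **Input:** oracle $F$ and parameters $\varepsilon,M,L$.
>
> Start at $x=0$ and repeat $J$ times:
>
> 1. Set $\bar x_i=\min\{\lfloor Kx_i\rfloor,K-1\}/K$. For $j\in[K]$, let $V_j=\{i:\bar x_i=1-j/K\}$ and $C_j=V_1\cup\dots\cup V_j$, with $C_0=\emptyset$.
> 2. On each nonempty $V_j$, apply Lemma 5 to $X\mapsto f(C_{j-1}\cup X)$ with $\delta=1/(nJK)$. Concatenate the results into $w\in\mathbb R^n$.
> 3. Replace $x$ by the Euclidean projection of $x-w/(GK)$ onto $[0,1]^n$.
>
> **Output:** the rounding of the $J$ points $\bar x$.

**Theorem 3.** *Let $L\in[1,n]$ and $\varepsilon\sqrt{n/L}\le M\le\varepsilon n/L$. Algorithm 2 uses $e^{\pi^2L}\mathrm{poly}(n)$ queries and has expected error $O((M\varepsilon^2n/L)^{1/3})$. For $L=1$, it runs in polynomial time.*

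*Proof.* Some call to Lemma 5 fails with probability at most $1/n$. This contributes at most $M/n\le\varepsilon$ to the expected error, so assume that all calls succeed.

In each round, the errors of the bases sum to at most $\beta$, by Cauchy–Schwarz. Submodularity gives

$$f(C_{j-1}\cup(X\cap V_j))-f(C_{j-1})\le f(X\cap C_j)-f(X\cap C_{j-1}).$$

Summing the base inequalities over the groups, we obtain for all $X$ and $j$

$$w(X)\le f(X)-f(\emptyset)+\beta,\qquad w(C_j)\ge f(C_j)-f(\emptyset)-\beta.\tag{11}$$

With $P=\{i:w_i>0\}$, this implies $\|w\|_2\le\|w\|_1=2w(P)-w(V)\le G$.

Every level set of $\bar x$ is one of the $C_j$, and $\langle w,\bar x\rangle=\int_0^1w(S_t(\bar x))\,dt$. Hence (11) and $\|x-\bar x\|_\infty\le1/K$ give

$$\hat f(\bar x)-f^*\le\langle w,\bar x-1_{S^*}\rangle+2\beta\le\langle w,x-1_{S^*}\rangle+G/K+2\beta.$$

The standard regret bound for projected gradient descent (Zinkevich, 2003), with step $\alpha=1/(GK)$ and diameter $\sqrt n$, bounds the average of $\langle w,x-1_{S^*}\rangle$ by

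$$\frac n{2\alpha J}+\frac{\alpha G^2}2=\frac GK.$$

By (1), the error is at most $4M/K+8\beta+2\varepsilon$. Since $1\le\kappa\le(n/L)^{1/3}$, we have $K\le2\kappa$ and $\beta=O(\varepsilon\sqrt{n\kappa/L})$. The error bound follows from

$$M/\kappa=\varepsilon\sqrt{n\kappa/L}=(M\varepsilon^2n/L)^{1/3}.$$

Finally, there are at most $JK=\mathrm{poly}(n)$ calls to Lemma 5, and $M/\varepsilon\le n$. This gives the stated cost. ∎

**Corollary 1.** *There is a universal $C$ such that, whenever $(n\log(3+M/\varepsilon))^C\le Q\le2^n$,*

$$\mathrm{Err}(n,Q,\varepsilon,M)=\Theta\Big(\min\Big\{M,\ \Big(\frac{M\varepsilon^2n}{\log Q}\Big)^{1/3},\ \varepsilon\Big(\frac n{\log Q}\Big)^{2/3}\Big\}\Big).$$

*Proof.* Theorem 2 is the lower bound. For the upper bound, take $L=(\log Q)/20$. If $C$ is large enough, then $L\in[1,n]$ and both algorithms stay within $Q$ queries. Output any set if $M\le\varepsilon\sqrt{n/L}$. Use Theorem 3 if $\varepsilon\sqrt{n/L}<M\le\varepsilon n/L$, and Theorem 1 otherwise. In each case the resulting bound is the smallest of the three terms, up to a constant. ∎

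## 6 Conclusions

With polynomially many queries, submodular minimization amplifies uniform misspecification by $\widetilde\Theta(n^{2/3})$. It is therefore strictly less robust than linear optimization and strictly more robust than convex optimization. Corollary 1 gives the full dependence on the query budget and the range.

One computational gap remains. For functions of small range, our polynomial-time algorithm is within a factor $O(\log^{1/3}n)$ of the optimal polynomial-query error. The version that removes this factor makes few queries but solves an exponentially large linear program.

## References

- D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. STOC, 1991.
- F. Bach. Learning with submodular functions: A convex optimization perspective. *Foundations and Trends in Machine Learning*, 2013.
- A. Belloni, T. Liang, H. Narayanan and A. Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. COLT, 2015.
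- E. Blais, C. Canonne, T. Eden, A. Levi and D. Ron. Tolerant junta testing and the connection to submodular optimization and function isomorphism. SODA, 2018.
- D. Chakrabarty, Y. Chen and S. Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization. FOCS, 2021.
- F. Chierichetti, A. Das, A. Dasgupta and R. Kumar. Approximate modularity. FOCS, 2015.
- S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- M. El Halabi and S. Jegelka. Optimal approximation for unconstrained non-submodular minimization. ICML, 2020.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- A. Hassidim and Y. Singer. Submodular optimization under noise. COLT, 2017.
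- R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 1987.
- T. Horel and Y. Singer. Maximization of approximately submodular functions. NeurIPS, 2016.
- S. Ito. Submodular function minimization with noisy evaluation oracle. NeurIPS, 2019.
- A. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 2006.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. Wu. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. FOCS, 2024.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 1993.
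- G. Owen. Multilinear extensions of games. *Management Science*, 1972.
- A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.
- A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 2000.
- A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.
- Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS, 2015.
- Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 2011.
- D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

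## A Proof of Lemma 1

We may assume $M\ge\varepsilon$, since otherwise no reduction is needed. We use the ellipsoid method (Grötschel et al., 1988) and the usual extension of a submodular function from a lattice of sets (Schrijver, 2000).

**Coarse minimization.** We first find a set with error at most $\rho=(2n+3)\varepsilon$. The vectors $\nabla\hat F(y)$ and $\nabla\hat f(y)$ differ by at most $2\varepsilon$ in each coordinate. So for $y,y'$ in the cube,

$$\langle\nabla\hat F(y),y'-y\rangle\ge0\quad\Longrightarrow\quad\hat f(y)\le\hat f(y')+2n\varepsilon.\tag{12}$$

Run the ellipsoid method, cutting with $\nabla\hat F(y)$ when the center $y$ lies in the cube, and with a violated facet otherwise. If $\nabla\hat F(y)=0$, stop, since $y$ is then $2n\varepsilon$-optimal by (12).

The cube shrunk toward $1_{S^*}$ by the factor $\varepsilon/M$ has volume $(\varepsilon/M)^n$ and consists of $\varepsilon$-optimal points. Within $\mathrm{poly}(n,\log(3+M/\varepsilon))$ steps, one of its points is cut off, necessarily by a greedy-vector cut. By (12), the center at that step is $(2n+1)\varepsilon$-optimal. Rounding all feasible centers gives error at most $\rho$. The same procedure works with prescribed elements forced in or out.

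**A family of nearly optimal sets.** Introduce a symbol $\top$ regarded as belonging to every set, and a symbol $\bot$ belonging to none. For distinct $i\in V\cup\{\top\}$ and $j\in V\cup\{\bot\}$, compute a set $A_{ij}$ that is $\rho$-optimal among the sets containing $i$ and not $j$. Let

$$\mathcal A=\{A_{ij}:F(A_{ij})\le F(A_{\top\bot})+\rho+2\varepsilon\}.$$

Every $A\in\mathcal A$ satisfies $f(A)-f^*\le2\rho+4\varepsilon$. If $S^*$ contains $i$ and not $j$, then $f(A_{ij})\le f^*+\rho$, and so $A_{ij}\in\mathcal A$.

Let $V'\subseteq V$ be the union of the sets in $\mathcal A$. For $S\subseteq V'$, define

$$\bar S=\bigcup_{i\in S\cup\{\top\}}\ \bigcap_{A\in\mathcal A:\ i\in A}A.$$

Then $S\subseteq\bar S$, $\overline{S\cup S'}=\bar S\cup\bar S'$, and $\overline{S\cap S'}\subseteq\bar S\cap\bar S'$. The preceding paragraph shows that $S^*\subseteq V'$ and $\overline{S^*}=S^*$.

The function $f-f^*$ is nonnegative and submodular, so it is subadditive under both unions and intersections. Since $|\mathcal A|\le(n+1)^2$,

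$$f(\bar S)-f^*\le B:=(n+1)^3(2\rho+4\varepsilon).$$

**The reduced instance.** For $S\subseteq V'$, define

$$f'(S)=f(\bar S)+B(|\bar S|-|S|),\qquad F'(S)=F(\bar S)+B(|\bar S|-|S|).$$

Extend both functions to $V$ by ignoring elements outside $V'$. Then $|F'-f'|\le\varepsilon$, $f'(S)\ge f(\bar S)$, and $f'(S^*)=f^*$. The range of $f'$ is at most $(n+1)B=O(n^5\varepsilon)$.

To check submodularity, let $h(X)=f(X)+B|X|$. We claim that $h(\bar S\cap\bar S')\ge h(\overline{S\cap S'})$. If the two sets differ, the first has at least one more element, and its $f$-value is smaller by at most $B$, which proves the claim. Submodularity of $h$ now gives

$$h(\bar S)+h(\bar S')\ge h(\overline{S\cup S'})+h(\overline{S\cap S'}).$$

Thus $f'(S)=h(\bar S)-B|S|$ is submodular. ∎

## B Proof of Lemma 2

We use the grid walk of Applegate and Kannan (1991) and the perturbation argument of Holley and Stroock (1987).

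Divide $[0,1]^m$ into subcubes of side $1/R$, where $R=\lceil8\Lambda\rceil$. Give the subcube with center $v$ the weight $e^{-W(v)}$. Run the lazy Metropolis chain that proposes each adjacent subcube with probability $1/(4m)$, starting from a fixed subcube.

First consider the same chain with $W_0$ in place of $W$. We use the following isoperimetric inequality (Lovász and Simonovits, 1993). Let $\mu$ be log-concave on a convex body of diameter $D$, and let $A_1,A_2,A_3$ be a measurable partition of the body with $\mathrm{dist}(A_1,A_2)\ge t$. Then

$$\mu(A_3)\ge(t/D)\min\{\mu(A_1),\mu(A_2)\}.$$

Apply this to $\mu\propto e^{-W_0}$ and let $t\to0$. For any union $A$ of subcubes, the integral of the density over the facets separating $A$ from $A^c$ is at least $\min\{\mu(A),\mu(A^c)\}/\sqrt m$.

The density varies by at most a constant factor on two adjacent subcubes. So each facet contributes $O(R)$ times the smaller of their masses, and the chain has conductance $\Omega(R^{-1}m^{-3/2})$. The spectral gap is at least half the squared conductance (Sinclair and Jerrum, 1989), and is therefore $\Omega(R^{-2}m^{-3})$.

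Replacing $W_0$ by $W$ multiplies every unnormalized vertex weight and edge weight by a factor in $[e^{-L},e^L]$. By the variational formula for the spectral gap, the gap remains $\Omega(e^{-2L}R^{-2}m^{-3})$. Every stationary probability is at least $R^{-m}e^{-\Lambda}$. Hence, after

$$O\big(e^{2L}R^2m^3(m\log R+\Lambda)\big)$$

steps, each subcube has at most twice its stationary probability.

Output a uniform point of the final subcube. Within a subcube, $W$ differs from its central value by at most $1/16$. The output density is therefore at most $2e^{1/8}<e$ times the target density. ∎

## C Proof of Lemma 5

Let $\tilde h$ be the oracle, and let $U$ be the ground set.

**The case $L=1$.** Let $v$ and $\tilde v$ be the mean greedy vectors of $h$ and $\tilde h$ under a uniformly random order, that is, their Shapley values. The vector $v$ is a base of $h$.

Put $N=\tilde h-h$, and let $R_t$ contain each element independently with probability $t$. Assigning independent uniform arrival times to the elements gives the formula of Owen (1972):

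$$\tilde v_i-v_i=\int_0^1D_i(t)\,dt,\qquad D_i(t)=\mathbb E\big[N(R_t\cup\{i\})-N(R_t\setminus\{i\})\big].$$

The variables $(\mathbf 1\{i\in R_t\}-t)/\sqrt{t(1-t)}$ are orthonormal, and their inner products with $N(R_t)$ are $\sqrt{t(1-t)}\,D_i(t)$. Bessel's inequality gives $t(1-t)\sum_iD_i(t)^2\le\varepsilon^2$. Therefore

$$\|\tilde v-v\|_1\le\varepsilon\sqrt m\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\pi\varepsilon\sqrt m.$$

Each entry of a greedy vector of $\tilde h$ is at most $M+2\varepsilon$ in absolute value. By Hoeffding's inequality, an average of polynomially many sampled greedy vectors is within $\varepsilon$ of $\tilde v$ in $\ell_1$, with probability at least $1-\delta$. This average is a $5\varepsilon\sqrt m$-base.

**General $L$.** Let $\eta=\frac12\min\{1,\sqrt{L/m}\}$. Let $\zeta$ have independent coordinates with density $\varphi(s)=4\sin^2(2\pi s)$ on $[0,1/2]$. Define

$$\ell(X)=\frac{\mathbb E\hat h(\zeta+\eta1_X)-\mathbb E\hat h(\zeta)}\eta,\qquad v=\mathbb E\nabla\hat h(\zeta).$$

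The subgradient inequalities at $\zeta$ and at $\zeta+\eta1_X$, together with the base property, give

$$v(X)\le\ell(X)\le h(X)-h(\emptyset),\tag{13}$$

with equality throughout for $X=U$.

We estimate all $2^m$ values of $\ell$ from one sample. Let $\varphi_\eta(s)=\varphi(s-\eta)$ and $q=(\varphi+\varphi_\eta)/2$. For either $\chi\in\{\varphi,\varphi_\eta\}$,

$$\int\frac{\chi^2}q=1+\frac12\int\frac{(\varphi-\varphi_\eta)^2}{\varphi+\varphi_\eta}\le1+\int\big(\sqrt\varphi-\sqrt{\varphi_\eta}\big)^2\le1+\eta^2\big\|(\sqrt\varphi)'\big\|_2^2=1+4\pi^2\eta^2.$$

So for every $X$, the likelihood ratio of $\zeta+\eta1_X$ with respect to $q^{\otimes m}$ has second moment at most $(1+4\pi^2\eta^2)^m\le e^{\pi^2L}$.

Draw points from $q^{\otimes m}$, and evaluate the Lovász extension of $\tilde h-\tilde h(\emptyset)$ at each of them. Each evaluation takes at most $m+1$ queries and has absolute value at most $M+2\varepsilon$. For every $X$, take the median of the importance-weighted means of $O(m+\log(1/\delta))$ groups, each of size $O(e^{\pi^2L}(M/\varepsilon+2)^2)$.

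By Chebyshev's inequality, a Chernoff bound and a union bound, all $2^m$ estimates are within $\varepsilon$ of the corresponding expectations with probability at least $1-\delta$. The oracle adds at most $\varepsilon$ to each expectation, and the constant $\tilde h(\emptyset)$ cancels in differences. We thus obtain numbers $\tilde\ell(X)$ with $|\tilde\ell(X)-\ell(X)|\le4\varepsilon/\eta$ for all $X$.

Put $\beta=8\varepsilon/\eta=16\varepsilon\max\{1,\sqrt{m/L}\}$. Return any solution $w$ of

$$w(X)\le\tilde\ell(X)+\beta/2\quad\text{for all }X\subseteq U,\qquad w(U)\ge\tilde\ell(U)-\beta/2,$$

or zero if there is none. This step makes no queries. When the estimates are accurate, (13) shows that $v$ is a solution and that every solution is a $\beta$-base. ∎
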